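\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\reg}{reg}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\emg}{\varepsilon_{\mathrm{mg}}}
\newcommand{\efit}{\varepsilon_{\mathrm{fit}}}
\newcommand{\Dtree}{\Delta_{\mathrm{tree}}}

\title{Exploration as Part of the Game:\\ A Short Proof of the Simultaneous AlphaZero Value Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
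Simultaneous AlphaZero learns the value of a zero-sum Markov game by repeatedly fitting the output of a regret-matching tree search. Becker and Sunberg bound its final error in terms of exploration, regression error, and initial error. Their treatment of the search combines a regret-transfer theorem with an external theory of approximately consistent learners in games with payoff errors. We give a self-contained proof, with the same constants, that needs neither. Once exploration is regarded as a rule of the game, the search converges almost surely to the exact value of that game, so no error has to be carried up the tree. A single coupling then bounds both the cost of exploration and the effect of wrong frontier values.
\end{abstract}

\section{Introduction}

When two opponents move at the same time, a planner faces a matrix game at every state. A tree search can learn these games by regret matching, provided that it sometimes plays at random so that no branch is neglected. This exploration biases the values that each node reports to its parent. If the root values are then used to train the next value function, the bias also passes from one round of training to the next.

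\citet{becker2025} control both effects for SM-AZ-$\mu$, the version of Simultaneous AlphaZero that draws its training states from a fixed distribution $\mu$. Their end-to-end bound (their Theorem~2) applies once each search has run past a certain threshold. To show that the thresholds are finite, they prove a bound for regret transfer, deduce Hannan consistency, and invoke the analysis of \citet{kovarik2015}. That analysis compares every node with the original game. The discrepancy does not vanish, so it must be tracked through approximate consistency, repeated games with bounded error, and an induction in which the error grows at each level.

We compare every node with the game in which both players are \emph{required} to explore. For that game the discrepancy does vanish. The induction reduces to one statement: if the children of a node converge, so does the node.

\paragraph{Contributions}
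We prove the end-to-end bound, including the finiteness of the thresholds, from two lemmas. The first identifies the limit of a single node. Learned priors drop out of this limit, so no transfer theorem is needed. The second compares two depth-$D$ games, and yields both the exploration term and the contraction used in training. The only outside results are the minimax theorem, Hoeffding's inequality, and the strong law for bounded martingale differences.

\section{Background}

A deterministic zero-sum Markov game has a state space $\cS$, a finite joint action set $\cA=\cA_1\times\cA_2$, a transition map $f$, a bounded reward $r$ paid by Player~2 to Player~1, and a discount $\gamma\in[0,1)$. Value functions are bounded. All maps are measurable, and search outputs are jointly measurable in the root state and the random seed. Terminal states, if any, are absorbing, with zero reward and zero value under every value function. Put
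\[
Q_V(s,a)=r(s,a)+\gamma V(f(s,a)).
\]
Fix a depth $D\ge1$. A path $\tau=(a_0,\dots,a_{D-1})\in\cA^D$ from $s_0=s$ visits the states $s_{d+1}=f(s_d,a_d)$ and ends at $F^\tau(s)=s_D$. Its payoff under the frontier values $V$ is
\[
J_V(s,\tau)=\sum_{d=0}^{D-1}\gamma^d r(s_d,a_d)+\gamma^D V(F^\tau(s)).
\]

\subsection{Normal Form Games and Exploration}

For a mixed strategy $\sigma$ and $\epsilon\in[0,1)$, let $\sigma^\epsilon=(1-\epsilon)\sigma+\epsilon\,\mathrm{Unif}$. Extend a payoff matrix $Q$ bilinearly to mixed strategies, and define its \emph{perturbed value}
\begin{equation}\label{eq:val}
\val_\epsilon(Q)=\max_{\sigma_1}\min_{\sigma_2}Q(\sigma_1^\epsilon,\sigma_2^\epsilon)
=\min_{\sigma_2}\max_{\sigma_1}Q(\sigma_1^\epsilon,\sigma_2^\epsilon).
\end{equation}
The second equality is von Neumann's minimax theorem, since the payoff is affine in each $\sigma_i$. Let $(\cT_\epsilon V)(s)=\val_\epsilon(Q_V(s,\cdot))$. Then $\cT=\cT_0$ is the operator of \citet{shapley1953}, and the optimal value $V^*$ is its bounded fixed point.

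\subsection{Tree Search with Priors}\label{sec:search}

The search, SM-MCTS-AP, takes frontier values $V$ and an exploration rate $\epsilon\in(0,1)$. Its nodes are the paths of length at most $D$ from a root state, and each simulation starts with a visit to the root. A node with state $s$ returns $V(s)$ if it is a leaf (terminal or at depth $D$) or is being visited for the first time. An inner node starts with arbitrary fixed regret vectors $\R_{1,0},\R_{2,0}$. On its later visits, numbered $t=1,2,\dots$, it does the following.
\begin{enumerate}
\item \emph{Select.} Player $i$ takes $\sigma_{i,t}$ proportional to the positive part $(\R_{i,t-1})_+$, or uniform if this is zero. Using fresh independent randomness, the player explores uniformly with probability $\epsilon$ (write $\chi_{i,t}=0$) and otherwise samples from $\sigma_{i,t}$ (write $\chi_{i,t}=1$). This gives a joint action $a_t=(a_t^1,a_t^2)$.

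\item \emph{Average.} The chosen child is visited and returns $v'$. The observed payoff is $u_t=r(s,a_t)+\gamma v'$. Let $g_t$ be the average of $u_1,\dots,u_t$, and let $Q_t(a)$ be the average of those observed after action $a$. These averages may include the priors $V(s)$ and $Q_V(s,a)$ with any fixed finite nonnegative weights. Until $a$ is played, $Q_t(a)$ equals its prior.

\item \emph{Update.} Player~1 sets $\R_{1,t}=\R_{1,t-1}+\reg_{1,t}$, where $\reg_{1,t}(a_t^1)=0$ and
\[
\reg_{1,t}(b)=\chi_{1,t}\,\bigl(Q_t(b,a_t^2)-u_t\bigr)\qquad(b\ne a_t^1).
\]
Player~2 does the same with payoffs negated. Negative entries of $\R_{i,t}$ may optionally be clipped to zero. The node returns $g_t$.
\end{enumerate}
All payoffs and averages have absolute value at most $\max\{\norm V_\infty,\norm r_\infty/(1-\gamma)\}$. At each selection, every joint action has conditional probability at least $\epsilon^2/\abs\cA$. Hence, working down from the root, almost surely every joint action is played infinitely often at every inner node.

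The factor $\chi_{i,t}$ freezes a player's regrets while that player explores. This is the convention of \citet[Definition~6 and Lemma~7]{kovarik2015}, on which Becker and Sunberg's proof relies. Their pseudocode omits the factor. Our proof of the value bound covers both versions, but without the factor the thresholds can be infinite (Appendix~\ref{app:details}).

\subsection{Concentration}

We use two standard facts. If $M_t$ is a uniformly bounded martingale difference sequence, then $\sum_{t\le T}M_t=o(T)$ almost surely \citep{azuma1967}. If $X_1,\dots,X_n$ are i.i.d.\ in an interval of width $\Delta$ and $\beta\in(0,1)$, then with probability at least $1-\beta$,
\begin{equation}\label{eq:hoeffding}
\E X_1\le\frac1n\sum_{m=1}^nX_m+\Delta\sqrt{\frac{\log(1/\beta)}{2n}}
\end{equation}
\citep{hoeffding1963}.

\section{Related Work}

\Citet{lisy2013} and \citet{kovarik2015} analyze simultaneous-move search by induction from the leaves, a plan that we keep. Their results apply to general approximately Hannan consistent selectors and also control the strategies. They place the average payoff in an interval around the game value. We treat only regret matching and only values, which is what the end-to-end bound requires, and obtain a limit. \Citet{becker2025} handle priors by extending the regret transfer of \citet{brown2014}. Their finite-time transfer bound is a separate result, which we neither use nor reprove.

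Perturbed games are due to \citet{selten1975}, and moving exploration into the environment is a familiar device for a single agent \citep[Section~5.4]{sutton2018}. Closest to our viewpoint, \citet{farina2017} solve perturbed extensive-form games by running regret matching on perturbed simplices within counterfactual regret minimization. We use the same change of variables to analyze a sampled search with averaged backups. The quadratic potential in our proof is that of \citet{blackwell1956} and \citet{hart2000}.

The last two steps of our proof are standard and follow \citet{becker2025}. One is an Occam bound \citep{blumer1987}, which they take from \citet{wilson2025}. The other is $L_p$ error propagation in the tradition of \citet{munos2008} and \citet{perolat2015}.

\section{The Value Bound}

We proceed from one node to the tree, and from the tree to the training loop. The proofs are in Appendix~\ref{app:proofs}.

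\subsection{A Single Node}

A node whose payoffs settle down to a fixed matrix learns the perturbed value of that matrix, whatever its priors.

\begin{lemma}[Limit at one node]\label{lem:node}
Suppose that at an inner node $u_t-Q(a_t)\to0$ almost surely, for a fixed matrix $Q$. Then $g_t\to\val_\epsilon(Q)$ almost surely.
\end{lemma}

\subsection{The Search Tree}

The conclusion of Lemma~\ref{lem:node} at the children is its hypothesis at the parent.

\begin{corollary}[Limit of the search]\label{cor:tree}
For every root state $s$, the root average converges almost surely to $(\cT_\epsilon^DV)(s)$.
\end{corollary}

We still have to compare this limit with the exact backup, and the exact backup with $V^*$. One inequality does both.

\begin{lemma}[Comparison of depth-$D$ games]\label{lem:compare}
Let $V,W$ be bounded and $\epsilon\in[0,1)$. If $J_V(s,\cdot)$ has range at most $\Delta$, then
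\[
\abs{(\cT^DV)(s)-(\cT_\epsilon^DW)(s)}
\le D\epsilon\Delta+\gamma^D\max_{\tau\in\cA^D}\abs{(V-W)(F^\tau(s))}.
\]
\end{lemma}

\subsection{SM-AZ-$\mu$: The Training Loop}

\paragraph{Training.}
Fix a probability measure $\mu$ on $\cS$ and $p\in[1,\infty)$, and write $\norm\cdot_{p,\mu}$ for the $L_p(\mu)$ norm. In round $k$, let $g_{k,t}(s)$ be the root average of the search from $s$ with frontier values $V_k$. A finite budget $t_k(s)$ determines the target $Y_k(s)=g_{k,t_k(s)}(s)$. The next iterate $V_{k+1}$ is fitted to $Y_k$ at states $s_{k,1},\dots,s_{k,n}$. We write $\kappa(V)$ for the prefix-free Kolmogorov complexity of $V$, in bits.

\paragraph{Value convergence.}
Let $F^\tau_*\mu$ be the law of $F^\tau(s)$ when $s\sim\mu$.

\begin{assumption}[Coverage]\label{ass:cover}
There is a constant $C$ with $\sum_{\tau\in\cA^D}F^\tau_*\mu\le C^p\mu$ and $\rho:=\gamma^DC<1$.
\end{assumption}

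The least such $C$ is the coefficient $C_{p,\mu,D}$ of \citet{becker2025}. Let $\Dtree$ bound the range of $J_{V_k}(s,\cdot)$ for all $s$ and all rounds $k<K$. Fix $\eta>0$ and set
\[
\emg=\Dtree(D\epsilon+\eta).
\]
The \emph{threshold} $t_{0,k}(s)$ is the least $t_0$ such that $\abs{g_{k,t}(s)-(\cT^DV_k)(s)}\le\emg$ for all $t\ge t_0$, or $\infty$ if there is none.

\begin{theorem}[End-to-end value bound of Becker and Sunberg]\label{thm:main}
Let Assumption~\ref{ass:cover} hold, and let $K\ge1$ and $\delta\in(0,1)$. Suppose that in each round $k=0,\dots,K-1$:
\begin{enumerate}
\item[(i)] almost surely, $t_k(s)\ge t_{0,k}(s)$ for $\mu$-almost every $s$;
\item[(ii)] given the earlier rounds and $Y_k$, the states $s_{k,m}$ are i.i.d.\ from $\mu$, and for each finitely describable $V$ the loss $\abs{V(s)-Y_k(s)}^p$ lies in a sample-independent interval of width at most $\Delta_\ell$;
\item[(iii)] $\kappa(V_{k+1})\le\bar\kappa$ and $\frac1n\sum_{m=1}^n\abs{V_{k+1}(s_{k,m})-Y_k(s_{k,m})}^p\le\overline{\mathcal L}$.
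\end{enumerate}
Then, with probability at least $1-\delta$, every round satisfies
\begin{align}
\norm{Y_k-\cT^DV_k}_{p,\mu}&\le\emg,\label{eq:mg}\\
\norm{V_{k+1}-Y_k}_{p,\mu}&\le\efit:=
\Biggl[\overline{\mathcal L}+\Delta_\ell\sqrt{\frac{\bar\kappa\log2+\log(K/\delta)}{2n}}\Biggr]^{1/p},\label{eq:fit}
\end{align}
and
\begin{equation}\label{eq:main}
\norm{V_K-V^*}_{p,\mu}\le\rho^K\norm{V_0-V^*}_{p,\mu}+\frac{1-\rho^K}{1-\rho}\,(\emg+\efit).
\end{equation}
Moreover, condition (i) can always be met when $\Dtree>0$: almost surely, $t_{0,k}(s)<\infty$ for $\mu$-almost every $s$.
\end{theorem}

Inequalities \eqref{eq:mg}--\eqref{eq:main} are Theorem~2 of \citet{becker2025}. The last sentence is the fact that they obtain from \citet{kovarik2015} in the proof of their Lemma~10.

\section{Conclusion}

With a fixed exploration rate, the search in Simultaneous AlphaZero computes in the limit the value of a perturbed game. This observation replaces regret transfer and the level-by-level accounting of errors, and one comparison of games connects it to the training loop. The theorem keeps its original limitations: it needs coverage with $\rho<1$ and a fixed sampling distribution, and it does not bound the size of the search budgets.

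\section*{AI Use Disclosure}
This paper was written by an AI system. The proofs have not been formally verified.

\appendix

\section{Theoretical Results}\label{app:proofs}

\subsection{The limit of the search}

\begin{proof}[Proof of Lemma~\ref{lem:node}]
Let $\mathcal F_{t-1}$ record the whole search up to, but excluding, the node's $t$th selection. Write $X_t\approx X_t'$ if $X_t-X_t'$ is a uniformly bounded martingale difference sequence plus a sequence that tends to zero almost surely. Such relations can be added, and multiplied by uniformly bounded $\mathcal F_{t-1}$-measurable factors. By the strong law, they imply $\sum_{t\le T}(X_t-X_t')=o(T)$ almost surely.

Drop the index of Player~1, and put $y_t=\sigma_{2,t}^\epsilon$. Every joint action is played infinitely often, so the averages $Q_t$ converge to $Q$. Replacing $Q_t$ by $Q$ and $u_t$ by $Q(a_t)$, and then taking conditional expectations, gives for every action $b$
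\begin{equation}\label{eq:means}
u_t\approx Q(\sigma_t^\epsilon,y_t),
\qquad
\reg_t(b)\approx(1-\epsilon)\bigl[Q(b,y_t)-Q(\sigma_t,y_t)\bigr].
\end{equation}

First we show that regret is sublinear. The vector $(\R_{t-1})_+/t$ is uniformly bounded, $\mathcal F_{t-1}$-measurable, and a multiple of $\sigma_t$. By \eqref{eq:means}, its inner product with $\reg_t$ is $\approx0$. Let $\Phi_t=\norm{(\R_t)_+}_2^2$. Since $(z+w)_+^2\le(z_++w)^2$ for real $z,w$,
\[
\frac{\Phi_t}{t+1}-\frac{\Phi_{t-1}}{t}
\le\frac{\Phi_t-\Phi_{t-1}}{t}
\le\frac{2\langle(\R_{t-1})_+,\reg_t\rangle+\norm{\reg_t}_2^2}{t}\approx0.
\]
Summing gives $\Phi_T=o(T^2)$. Therefore, with or without clipping,
\begin{equation}\label{eq:noregret}
\sum_{t\le T}\reg_t(b)\le\R_T(b)-\R_0(b)\le o(T)\qquad\text{for every }b.
\end{equation}

Now let $\sigma_*$ attain the outer maximum in \eqref{eq:val}. Since $\sigma_*^\epsilon-\sigma_t^\epsilon=(1-\epsilon)(\sigma_*-\sigma_t)$, the relations \eqref{eq:means} add up to
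\[
u_t+\langle\sigma_*,\reg_t\rangle\approx Q(\sigma_*^\epsilon,y_t)\ge\val_\epsilon(Q).
\]
Average over $t\le T$ and use \eqref{eq:noregret}. The prior in $g_T$ has vanishing relative weight, so $\liminf_T g_T\ge\val_\epsilon(Q)$. The same argument for Player~2 gives $\limsup_T g_T\le\val_\epsilon(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
We claim that a node at depth $D-d$ with state $s$ returns values that converge almost surely to $(\cT_\epsilon^dV)(s)$. Leaves return exactly this value. If the claim holds at the finitely many children of a node, then the hypothesis of Lemma~\ref{lem:node} holds with $Q=Q_{\cT_\epsilon^{d-1}V}(s,\cdot)$. The node's limit is then $\val_\epsilon(Q)=(\cT_\epsilon^dV)(s)$.
\end{proof}

\subsection{Comparison of depth-$D$ games}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
At each node with $d\ge1$ steps remaining, let $\pi$ be an optimal strategy of Player~1 in the matrix game defining $\cT^dV$. Let $\nu$ attain Player~2's outer minimum in \eqref{eq:val} for the matrix defining $\cT_\epsilon^dW$. By backward induction, $\pi$ secures an expected $J_V$ of at least $(\cT^DV)(s)$ against any opponent. Likewise, $\nu^\epsilon$ holds the expected $J_W$ to at most $(\cT_\epsilon^DW)(s)$ against any opponent who explores at rate $\epsilon$.

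Couple the plays of $(\pi,\nu^\epsilon)$ and $(\pi^\epsilon,\nu^\epsilon)$ so that they agree until Player~1 first explores. They differ with probability at most $D\epsilon$. Also $\abs{J_V-J_W}\le M:=\gamma^D\max_\tau\abs{(V-W)(F^\tau(s))}$ on every path. Hence
\[
(\cT^DV)(s)\le\E_{\pi,\nu^\epsilon}J_V
\le\E_{\pi^\epsilon,\nu^\epsilon}J_V+D\epsilon\Delta
\le(\cT_\epsilon^DW)(s)+M+D\epsilon\Delta.
\]
Exchanging the players bounds the difference in the other direction.
\end{proof}

\subsection{End-to-end value error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Search.} Condition on the rounds before $k$. By Corollary~\ref{cor:tree} and Lemma~\ref{lem:compare} with $V=W=V_k$, for each $s$ we have almost surely
\[
\lim_{t\to\infty}\abs{g_{k,t}(s)-(\cT^DV_k)(s)}\le D\epsilon\Dtree.
\]
If $\Dtree>0$, the right side is less than $\emg$, so $t_{0,k}(s)$ is finite. Fubini's theorem gives the last sentence of the theorem. For any $\Dtree$, condition (i) gives $\abs{Y_k-\cT^DV_k}\le\emg$ $\mu$-almost everywhere, and hence \eqref{eq:mg}.

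\emph{Fitting.} Condition also on $Y_k$. A prefix-free code has at most $2^{\bar\kappa}$ words of length at most $\bar\kappa$, so $V_{k+1}$ lies in a fixed set of at most $2^{\bar\kappa}$ functions. Apply \eqref{eq:hoeffding} to the loss of each of them, with $\beta=2^{-\bar\kappa}\delta/K$. By a union bound and (iii), inequality \eqref{eq:fit} fails with probability at most $\delta/K$. It therefore holds in all rounds with probability at least $1-\delta$.

\emph{Propagation.} Apply Lemma~\ref{lem:compare} with $\epsilon=0$, $V=V_k$, and $W=V^*=\cT^DV^*$. Take $p$th powers, bound the maximum by a sum, and integrate using Assumption~\ref{ass:cover}:
\[
\norm{\cT^DV_k-V^*}_{p,\mu}^p
\le\gamma^{Dp}\sum_\tau\int\abs{V_k-V^*}^p\,d(F^\tau_*\mu)
\le\rho^p\norm{V_k-V^*}_{p,\mu}^p.
\]
With \eqref{eq:mg} and \eqref{eq:fit}, the triangle inequality gives
\[
\norm{V_{k+1}-V^*}_{p,\mu}\le\efit+\emg+\rho\norm{V_k-V^*}_{p,\mu}.
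\]
Iterating from $k=0$ to $K-1$ proves \eqref{eq:main}.
\end{proof}

\section{Algorithm Details}\label{app:details}

This appendix is not used in the proof. The pseudocode of \citet{becker2025} updates regrets on exploring visits too, which amounts to deleting $\chi_{i,t}$ from the update in Section~\ref{sec:search}. Our derivation of \eqref{eq:mg}--\eqref{eq:main} uses the search only through condition (i), so it applies to that variant unchanged. The following example shows that, for that variant, condition (i) may be impossible to meet.

Take $D=1$, $V=0$, and $\epsilon=1/2$, with zero initial regrets and zero prior weights. Player~2 has one action. Player~1 has $70$ actions, of which one pays $1$, eight pay $3/4$, and the rest pay $0$. The game value and $\Dtree$ are both $1$, and uniform play earns $1/10$.

Without $\chi$ and without clipping, $\R_t(b)=t\,(r(b)-g_t)$. The conditional mean of $u_t$ is at most $0.55$, so the strong law gives $g_t\le0.6$ eventually. From then on, regret matching gives the best action probability $(1-g_t)/(7-9g_t)\le1/4$. The conditional mean of the next payoff is then at most
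\[
\tfrac12\bigl(\tfrac14+\tfrac34\cdot\tfrac34\bigr)+\tfrac1{20}<0.46.
\]
By the strong law again, the root error eventually exceeds $0.54$, so the threshold is almost surely infinite for every $\eta\le0.04$. Clipping changes the nine growing regrets by an almost surely bounded amount and keeps the others at zero, so it leads to the same conclusion. With $\chi$ in place, Corollary~\ref{cor:tree} gives $g_t\to0.55$, an error of $0.45\le D\epsilon\Dtree$.

\end{document}
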